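# Transducers Go Walking: An Exponential Gap Between Rational Kernels and Their Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational kernels compare strings and weighted automata by means of a weighted transducer. Positive definiteness is usually ensured by choosing a kernel of the form $T\circ T^{-1}$, and Cortes, Haffner and Mohri conjectured that this loses no generality. For learning, an approximate version of the conjecture would suffice. We show that even the approximate version fails by an exponential factor. We give an explicit positive definite rational kernel on binary strings, with natural numbers as weights, whose distances are distorted exponentially in the string length by every kernel $T\circ T^{-1}$. This order of growth is optimal for our kernel. The proof compares the nodes of a transducer by the walks starting at them. We show that the resulting node kernel is comparable to a finite weighted sum of squares of analytic functions near generic points where it ceases to converge.

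## 1 Introduction

Many kernels for text, speech and biological sequences are computed by finite-state devices. Cortes, Haffner and Mohri [3, 4] unified them as *rational kernels*, and Vishwanathan et al. [14] related this class to random walk kernels on graphs [8]. A transducer need not define a positive definite kernel, but the composition $T\circ T^{-1}$ of a transducer with its inverse always does. Cortes et al. proved the converse for acyclic transducers and conjectured that it holds in general.

A learner does not need an exact factorization. If two kernels bound each other as quadratic forms up to a factor $\kappa$, then their distances and function norms agree up to $\sqrt\kappa$, and margin guarantees transfer between them. Hence, the relevant question is whether every positive definite rational kernel can be replaced by some $T\circ T^{-1}$ with a factor that is constant, polynomial, or at least subexponential in the string length.

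The closest earlier results come from quantum information theory. Positivity of matrix product operators is undecidable [10], and De las Cuevas et al. [5] used undecidability to show that translation-invariant purifications need not exist. Fanizza et al. [7] constructed explicit stochastic processes of finite rank without a finite-dimensional quantum realization. These results exclude exact factorizations, up to a scalar for each length, by devices that write one symbol per input letter. They do not address multiplicative approximation.

Moreover, a transducer may write the same output at different speeds along different walks, which permits further cancellations. For example, it can map $a^mc^n$ to $\sum_{j<m}b^j-\sum_{j<n}b^j-(m-n)b^n$. This vector has squared norm $(m-n)(m-n-1)$, which is not a sum of squares of polynomials.

We handle such cancellations with an idea from graph kernels. Kriege [11] groups walks by their start node and compares *nodes* by the resulting feature vectors. Their inner products and distances are obtained from the direct product graph without enumerating any walks. Once the input of a transducer is summed out, the transducer becomes a graph with labeled edges. Its node kernel is then a finite matrix, regardless of the delay between input and output.

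**Our contribution.** We construct a positive definite rational kernel that no kernel $T\circ T^{-1}$ approximates within a factor $e^{o(n)}$ on strings of length at most $n$ (Theorems 10 and 11). We place no restriction on the size, the output alphabet or the signs of the weights of $T$. In particular, the conjecture is false. The proof rests on two results. First, node kernels have a sum-of-squares form near the boundary of convergence (Propositions 5 and 6). Second, a subexponential approximation on long concatenations yields an exact limit formula for a single factor (Proposition 9). These are incompatible for a kernel built from Robinson's polynomial [12]. The idea of moving a singular point of such a polynomial into generic position is due to Scheiderer [13].

## 2 Fundamentals

We fix our notation and recall the facts on transducers and product graphs that we need. Standard constructions for weighted automata and transducers can be found in [2, 4].

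### 2.1 Definitions and notation

A *weighted language* is a function $y\colon\Sigma^*\to\mathbb C$. We write it as a formal sum of strings, multiply such sums by concatenation, and denote the part of length $n$ by $y_{=n}$. A *kernel* is a real symmetric function $K$ on $\Sigma^*\times\Sigma^*$ with
$$K[y]=\sum_{x,x'}y(x)\overline{y(x')}K(x,x')\ge0$$
for all $y$ of finite support. Thus $K[y-y']$ is the squared kernel distance between $y$ and $y'$.

**Definition 1 (Distortion).** The *distortion* $\kappa_n(K,K')\in[1,\infty]$ is the least $\kappa\ge 1$ such that $\kappa^{-1}K[y]\le K'[y]\le\kappa K[y]$ for all $y$ supported on strings of length at most $n$.

Equivalently, $\sqrt{\kappa_n}$ is the largest factor by which the two reproducing kernel Hilbert space norms of a function on these strings differ [1].

A *weighted automaton* $(\lambda,A,\rho)$ over an alphabet $\Delta$ is a graph with one weighted adjacency matrix $A_b$ for each label $b\in\Delta$, together with a row vector $\lambda$ and a column vector $\rho$. It computes $z\mapsto\lambda A_z\rho$, where $A_z=A_{z_1}\cdots A_{z_k}$. It is *minimal* if the rows $\lambda A_z$ and the columns $A_z\rho$ each span the whole space.

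We put $\mathcal H=\ell^2(\Delta^*)$. We write $f\asymp g$ if each of the two functions is bounded by a constant multiple of the other.

### 2.2 Rational kernels

A *transducer* $T$ from $\Sigma$ to $\Delta$ is a finite directed multigraph with real edge weights and real initial and final node weights $\lambda_T,\rho_T$. Each edge reads at most one letter of $\Sigma$ and writes at most one letter of $\Delta$. The value $T(x,z)$ is the total weight of the walks that read $x$ and write $z$.

A kernel is *rational* if it is computed by a transducer from $\Sigma$ to $\Sigma$. It is *factorable* if it has the form
$$(T\circ T^{-1})(x,x')=\sum_{z\in\Delta^*}T(x,z)T(x',z).$$
This is an unordered sum over pairs of walks, so we require it to converge absolutely. The condition is automatic if every cycle reads a letter. With $Ty=\sum_xy(x)T(x,\cdot)\in\mathcal H$ we have $(T\circ T^{-1})[y]=\|Ty\|^2$.

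By eliminating silent edges, subdividing edges and deleting useless nodes, we may assume that every edge either reads or writes one letter, and that every node lies on an accepting walk of nonzero weight. We denote the matrices of the edges reading $a$ and writing $b$ by $M_a$ and $E_b$, respectively.

### 2.3 Walk kernels on nodes

Following [11], we assign to each node $p$ of an automaton the feature vector $g_p(z)=(A_z\rho)_p$ of the walks starting at $p$. We collect these vectors in a column $g$, so that the automaton computes $\lambda g$. The direct product graph has the adjacency matrix
$$A_\times=\sum_{b}A_b\otimes\overline{A_b}.$$
We call $A$ *convergent* if $A_\times$ has spectral radius less than one. If the matrices $A_b$ are simultaneously block triangular, then so is $A_\times$, and
$$\det(I-A_\times)=\prod_{(B,C)}\det\Big(I-\sum_bB_b\otimes\overline{C_b}\Big),\tag{1}$$
where $(B,C)$ ranges over the ordered pairs of diagonal blocks. The next lemma is known, cf. [8, 9].

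**Lemma 2.** If $A$ is convergent, then all $g_p$ lie in $\mathcal H$ and $(\langle g_p,g_q\rangle)_{p,q}=(I-A_\times)^{-1}(\rho\otimes\bar\rho)$. Conversely, a minimal automaton with $\lambda g\in\mathcal H$ is convergent. The matrices $E$ of a transducer as above are convergent as well.

*Proof.* We have $A_\times^k=\sum_{|z|=k}A_z\otimes\overline{A_z}$, which gives the first claim. If every entry of $A_z$ is square-summable in $z$, then the Cauchy–Schwarz inequality gives $A_\times^k\to0$, so $A$ is convergent.

In a minimal automaton, each entry of $A_z$ is a fixed linear combination of functions $z\mapsto(\lambda g)(z'zz'')$. Each entry of $E_z$ is bounded by a constant times $|T|(x,z'zz'')$ for fixed $x,z',z''$, where $|T|$ carries the absolute values of the weights. In both cases the entries are square-summable. ∎

We now feed an automaton $(\lambda_U,U,\rho_U)$ over $\Sigma$ into $T$. Define
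$$M=\sum_aU_a\otimes M_a,\quad A_b=(I-M)^{-1}(I\otimes E_b),\quad\lambda=\lambda_U\otimes\lambda_T,\quad\rho=(I-M)^{-1}(\rho_U\otimes\rho_T),\tag{2}$$
and put $d=\det(I-M)$ and $D=\det(I-A_\times)$. If $U$ is block triangular, then so is $A$, and its diagonal blocks arise by applying (2) to those of $U$.

**Lemma 3.** Let the edge weights of $U$ be polynomials in $\theta\in\mathbb C^m$, let $U$ be acyclic at $\theta=0$, and let $y_\theta$ be the weighted language it computes. Suppose that $Ty_\theta:=\sum_nT\big((y_\theta)_{=n}\big)$ converges in $\mathcal H$, locally uniformly on a connected open set containing $0$. On this set, $Ty_\theta=\lambda g$ wherever $d\neq0$. Wherever also $D\ne0$,
$$\|Ty_\theta\|^2=(\lambda\otimes\bar\lambda)(I-A_\times)^{-1}(\rho\otimes\bar\rho).$$

*Proof.* At $\theta=0$, the matrix $M$ is strictly block triangular and all diagonal blocks of $A$ equal $E$. Hence, near $0$ the series $\sum_jM^j$ converges absolutely and $A$ is convergent. There the first identity follows by expanding (2) into walks, and the second from Lemma 2. Since $Ty_\theta$ is holomorphic, both sides of each identity are real-analytic after clearing denominators. The identity theorem finishes the proof. ∎

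## 3 Comparing nodes near the boundary of convergence

We study automata whose weights depend on a parameter $\theta$ near a point $\theta^0$. Let $\mathcal O$ be the ring of germs at $\theta^0$ of complex-valued real-analytic functions. Let $\delta$ and $\varepsilon$ be two coordinates of a real-analytic coordinate system centered at $\theta^0$. They are prime in $\mathcal O$, so every divisor of a power of $\delta\varepsilon$ is a unit times a monomial in $\delta$ and $\varepsilon$. We put $\mathcal R=\mathcal O[1/(\delta\varepsilon)]$. All estimates refer to the region $\Omega=\{\delta>0,\varepsilon>0\}$ within a sufficiently small neighborhood of $\theta^0$.

**Definition 4 (Tame function).** A function on $\Omega$ is *tame* if it is $\asymp\sum_j|c_j|^2\delta^{-i_j}\varepsilon^{-k_j}$ for finitely many $c_j\in\mathcal O$ and integers $i_j,k_j$.

### 3.1 Node kernels as sums of squares

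**Proposition 5.** Let $A_b$ and $\rho$ have entries in $\mathcal O$. Assume that

1. $A$ is block upper triangular, and at $\theta^0$ each diagonal block generates the full matrix algebra as a unital algebra;
2. $A$ is convergent on $\Omega$;
3. $\det(I-A_\times)$ divides a power of $\delta\varepsilon$ in $\mathcal O$.

Then $\|\lambda g\|^2$ is tame for every row $\lambda$ over $\mathcal R$.

*Proof.* Let $L_z$ be the isometry of $\mathcal H$ that prepends $z$. Its adjoint is $(\partial_zh)(z')=h(zz')$, and $\partial_zg=A_zg$. Let $e$ be the indicator of the empty string.

We use induction on the number of blocks, the case of no blocks being trivial. Let $B$ be the first diagonal block, of size $m$. Let $A'$ be the automaton on the remaining nodes, and write $g=(g^1,g')$. The assumptions pass to $A'$, since $A'_\times$ is a diagonal block of $A_\times$.

Let $\mathcal F$ be the $\mathcal R$-span of all $L_ze$ and $L_zg'_p$. It is closed under the operators $L_b$ and $\partial_b$. For $h\in\mathcal F$ we have
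$$\|h\|^2=\sum_{|z|<k}|h(z)|^2+\sum_{|z|=k}\|\partial_zh\|^2.$$
Here $h(z)\in\mathcal R$, and for large $k$ each $\partial_zh$ is an $\mathcal R$-combination of the $g'_p$. By induction, every element of $\mathcal F$ has tame squared norm.

Consider the operator $\mathbf B=\sum_bB_bL_b$ on $\mathcal H^m$. From $g=\rho e+\sum_bL_bA_bg$ we obtain $(1-\mathbf B)g^1\in\mathcal F^m$.

*Step 1: isolating the first block.* By assumption 1 and Cramer's rule, the matrix unit at position $(i,j)$ is a finite sum $\sum_zc_{ijz}B_z$ with $c_{ijz}\in\mathcal O$. The operators $P_{ij}=\sum_zc_{ijz}\partial_z$ are uniformly bounded. For $h=\lambda g$ they satisfy
$$P_{ij}h\in\lambda_ig^1_j+\mathcal F.$$
Hence $h_0=h-\sum_iP_{ii}h$ lies in $\mathcal F$, and each column $\Phi_i=(P_{ij}h)_j$ satisfies $(1-\mathbf B)\Phi_i\in\mathcal F^m$. Moreover,
$$\|h\|^2\asymp\|h_0\|^2+\sum_i\|\Phi_i\|^2.$$
It remains to show that $\|\Phi\|^2$ is tame whenever $\Phi\in\mathcal H^m$ and $\Psi=(1-\mathbf B)\Phi\in\mathcal F^m$.

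*Step 2: normalizing the block.* Suppose first that $B$ is convergent at $\theta^0$. Then $\|\mathbf B^k\|^2=\|\sum_{|z|=k}B_z^*B_z\|\le1/2$ near $\theta^0$ for some $k$. Hence $\|\Phi\|\asymp\|\Psi\|$, and we are done.

Otherwise, by continuity, the map $X\mapsto\sum_bB_b^*XB_b$ has spectral radius exactly one at $\theta^0$. We use the Perron–Frobenius theorem for positive maps [6]: if the $B_b$ have no common nontrivial invariant subspace, the spectral radius of this map is an algebraically simple eigenvalue with a positive definite eigenvector. By simplicity, the eigenvalue $\mu$ and the Hermitian eigenvector $X$ continue analytically near $\theta^0$.

We conjugate $B$ by $X^{1/2}$ and multiply $\Phi$ and $\Psi$ by $X^{1/2}$. This changes norms by bounded factors, so we may assume
$$\mathbf B^*\mathbf B=\sum_bB_b^*B_b=\mu I,\qquad\mu(\theta^0)=1.$$
The function $\mu\in\mathcal O$ is a root of the characteristic polynomial of $A_\times$. Thus $\mu<1$ on $\Omega$, and $1-\mu$ divides $\det(I-A_\times)$. It follows that $1-\mu\asymp\delta^i\varepsilon^k$ for some $i,k$.

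*Step 3: an orthogonal decomposition.* Expanding the geometric series and using $\mathbf B^*\mathbf B=\mu$ gives the Poisson kernel identity
$$(1-\mu)(1-\mathbf B^*)^{-1}(1-\mathbf B)^{-1}=(1-\mathbf B)^{-1}+(1-\mathbf B^*)^{-1}-1=(1-\mathbf B)^{-1}(1-\mathbf B\mathbf B^*)(1-\mathbf B^*)^{-1}.$$
With $\Xi=(1-\mathbf B^*)^{-1}\Psi$, this yields $(1-\mu)\|\Phi\|^2=\|\Xi\|^2-\|\mathbf B^*\Xi\|^2$. The operator $\Pi=1-\mathbf B\mathbf B^*/\mu$ is an orthogonal projection, so $\|\Xi\|^2=\|\Pi\Xi\|^2+\|\mathbf B^*\Xi\|^2/\mu$. Therefore
$$\|\Phi\|^2=\frac{\|\Pi\Xi\|^2}{1-\mu}+\frac{\|\mathbf B^*\Xi\|^2}{\mu}.\tag{3}$$

*Step 4: using the product graph.* Both $\Pi$ and $\mathbf B^*$ preserve $\mathcal F^m$. By (3), it suffices to prove $\Xi\in\mathcal F^m$.

For large $k$ we have $(\mathbf B^*)^k\Psi=Yg'$ with a matrix $Y$ over $\mathcal R$. Furthermore, $\mathbf B^*(Yg')=\Gamma(Y)g'$, where $\Gamma(Y)=\sum_bB_b^*YA'_b$. The matrix of $\Gamma$ is the adjoint of the block $\sum_bB_b\otimes\overline{A'_b}$ of the product graph. By (1) and assumption 3, $I-\Gamma$ is invertible over $\mathcal R$. Consequently,
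$$\Xi=\sum_{j<k}(\mathbf B^*)^j\Psi+\big((I-\Gamma)^{-1}Y\big)g'\in\mathcal F^m.\qquad∎$$

### 3.2 Generic parameters

At a generic point, the first two assumptions can be arranged by minimization.

**Proposition 6.** Let $\lambda$, $A_b$ and $\rho$ be rational functions of $\theta\in\mathbb C^m$ over a field $\Bbbk\subseteq\mathbb C$, and let the coordinates of $\theta^0$ be algebraically independent over $\Bbbk$. If $\lambda g\in\mathcal H$ on $\Omega$ and $\det(I-A_\times)$ divides a power of $\delta\varepsilon$, then $\|\lambda g\|^2$ is tame.

*Proof.* We first work at $\theta^0$, over the algebraic closure of $\Bbbk(\theta^0)$ in $\mathbb C$. Let $V_2$ be the span of the columns $A_z\rho$. Let $V_1\subseteq V_2$ consist of the vectors annihilated by all $\lambda A_z$. Choose a basis adapted to a maximal chain of invariant subspaces from $V_1$ to $V_2$.

In this basis, $A$ is block upper triangular, $\lambda$ vanishes on $V_1$, and $\rho$ lies in $V_2$. Because of this pattern of zeros, the part belonging to $V_2/V_1$ computes $\lambda g$. This part is minimal. Its diagonal blocks are irreducible, so they generate full matrix algebras by Burnside's theorem.

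The change of basis has entries in a finite extension of $\Bbbk(\theta^0)$. The substitution $\theta^0\mapsto\theta$ extends to a ring homomorphism from this extension to the holomorphic germs at $\theta^0$, which sends each number to a germ having that value. Indeed, a primitive element is a simple root of its minimal polynomial, and the implicit function theorem continues this root.

We thus obtain a change of basis over $\mathcal O$ that produces the same pattern of zeros near $\theta^0$. The part belonging to $V_2/V_1$ still computes $\lambda g$. It remains minimal near $\theta^0$, so it is convergent on $\Omega$ by Lemma 2. It satisfies assumption 3 by (1), and Proposition 5 applies. ∎

## 4 Comparing kernels by walks

We first prove the lower bound for a diagonal kernel with integer weights. Negative weights are removed in Section 4.4.

### 4.1 The kernel

Robinson's form [12] is
$$\mathrm{Rob}(t_1,t_2,t_3)=\sum_it_i^6-\sum_{i\ne j}t_i^4t_j^2+3t_1^2t_2^2t_3^2.$$
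It is nonnegative by Schur's inequality. It vanishes on the ten lines spanned by $(1,\pm1,\pm1)$, $(1,\pm1,0)$, $(1,0,\pm1)$ and $(0,1,\pm1)$.

**Definition 7.** Let $\Sigma=\{a_0,\dots,a_3,c_0,\dots,c_3,\#\}$. For a string $x$ without $\#$ that has $m_i$ occurrences of $a_i$ and $n_i$ occurrences of $c_i$, let
$$f(x)=1+\mathrm{Rob}(n_0m_1-n_1m_0,\;n_0m_2-n_2m_0,\;n_0m_3-n_3m_0).$$
Let $F(x_1\#\cdots\#x_j)=f(x_1)\cdots f(x_j)$. The kernel $K$ is given by $K(x,x)=F(x)$ and $K(x,x')=0$ for $x\ne x'$.

Since $F\ge1$, this kernel is strictly positive definite. Letter counts are computed by automata with integer weights. Such functions are closed under differences, pointwise products, concatenation and star [2]. Hence $F$ is computed by an automaton with integer weights, and $K$ is rational.

For a nonempty string $w\in\{c_0,\dots,c_3\}^*$ and $s\in\mathbb C^4$ of Euclidean norm $|s|<1$, we define the *probe*
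$$v_{w,s}=\sum_{x\in\{a_0,\dots,a_3\}^*}s^x\,wx\#,\qquad\text{where } s^x=\prod_is_i^{m_i(x)}.$$
We put $R_w(s)=K[v_{w,s}]=\sum_x|s^x|^2f(wx)$ and $\varepsilon=1-|s|^2$.

**Lemma 8.** Let $w$ contain $n_i>0$ letters $c_i$ for each $i$, and let $|\xi_i|^2=n_i/|w|$. There are no real-analytic $c_j$ and integers $k_j$, finite in number, such that $R_w(s)\asymp\sum_j|c_j(s)|^2\varepsilon^{-k_j}$ for all $s$ near $\xi$ with $\varepsilon>0$.

*Proof.* Fix the phases of $s$ to be those of $\xi$. Put $\pi_i=|s_i|^2$ and $t_i=n_0\pi_i-n_i\pi_0$. Then $(t_1,t_2,t_3,\varepsilon)$ are real-analytic coordinates on this slice, centered at $\xi$.

For a multi-index $k$, differentiating $\sum_x\pi^x=1/\varepsilon$ gives
$$\sum_x\pi^x\prod_im_i(m_i-1)\cdots(m_i-k_i+1)=|k|!\,\pi^k\varepsilon^{-|k|-1}.$$
Since $f(wx)$ has degree six in the $m_i$, we obtain
$$R_w=720\,\mathrm{Rob}(t)\,\varepsilon^{-7}+O(\varepsilon^{-6}).$$

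Suppose a representation exists. On the slice, discard the terms that vanish identically and absorb powers of $\varepsilon$, so that $c_j(t,0)\not\equiv0$. Then all $k_j\le7$, and letting $\varepsilon\to0$ gives
$$\mathrm{Rob}(t)\asymp\sum_{k_j=7}|c_j(t,0)|^2.$$
Each of these $c_j(t,0)$ vanishes on the ten lines near the origin, and so do its homogeneous Taylor components.

No nonzero cubic form vanishes on the ten lines. Since sign changes permute the lines, it suffices to check $t_1t_2t_3$ and, up to symmetry, $t_1(at_1^2+bt_2^2+ct_3^2)$. The first is nonzero at $(1,1,1)$. The second requires $a+b=a+c=a+b+c=0$ and is therefore zero. Multiplying by a power of $t_1$ excludes forms of lower degree as well.

Thus $\mathrm{Rob}(t)=O(|t|^8)$, contradicting $\mathrm{Rob}(t_1,0,0)=t_1^6$. ∎

### 4.2 From approximation to an exact limit

Throughout this subsection we assume $\kappa_n=\kappa_n(K,T\circ T^{-1})=e^{o(n)}$. Let $K_r[y]=\sum_xr^{|x|}F(x)|y(x)|^2$. Then
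$$\|Ty_{=n}\|^2\le\kappa_nK[y_{=n}]\le\kappa_nr^{-n}K_r[y].\tag{4}$$
Hence $Ty=\sum_nTy_{=n}$ converges whenever $K_r[y]<\infty$ for some $r>1$.

A *family* consists of $m\ge1$ probes $v_1,\dots,v_m$ with distinct strings $w$, each rescaled so that $K[v_i]=1$. For $u\in\mathbb C^m$ with $\delta=1-|u|^2>0$, let
$$W(u)=\sum_{j\ge0}(u_1v_1+\dots+u_mv_m)^j.$$
The probes have disjoint supports, and strings split uniquely at the letters $\#$. Therefore $K_r[W]=1/(1-\sum_i|u_i|^2K_r[v_i])$ whenever the denominator is positive. In particular, $K[W]=1/\delta$.

The language $W(u)$ is computed by an automaton with one central node and one cycle for each probe. The cycle spells $w$, has loops $a_0,\dots,a_3$ with weights $s$ at the node reached, and returns by $\#$. Its first edge carries $u_i$ times the rescaling constant.

The quantity $K_r[v_{w,s}]=r^{|w|+1}R_w(\sqrt r\,s)$ is continuous near $r=1$. By (4), $TW$ therefore converges locally uniformly, jointly in $u$ and the parameters $s$ of all probes, on the connected open set where $|s|<1$ for all probes and $K[W]<\infty$. Lemma 3 applies on this set, and afterwards we fix the probes again. The same reasoning applies to $Wv_{w,s}W$ for a new string $w$.

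We call a family *regular* if $d$ and $D$ are nonzero at $u=0$. A probe with $s=0$ contributes only diagonal blocks $E$, which is also the block of the central node at $u=0$. By (1), a single such probe is a regular family, and adding one to a regular family preserves regularity.

We regard polynomials in the real coordinates of $u$ as elements of $\mathbb C[u,\bar u]$. In this ring, $\delta$ is irreducible and divides exactly the polynomials that vanish on the unit sphere. It divides no nonzero polynomial in $u$ alone or in $\bar u$ alone.

**Proposition 9.** There are a regular family, an integer $\beta\ge1$ and a rational function $Z_0$, with numerator and denominator not divisible by $\delta$, such that the following holds. If adding the probe $v_{w,s}$ yields a regular family, then
$$\lim_{u\to\zeta}\delta^{\beta+1}\big\|T\big(W(u)\,v_{w,s}\,W(u)\big)\big\|^2=\beta\,Z_0(\zeta)\,R_w(s)\tag{5}$$
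for all $\zeta$ in a dense subset of the unit sphere.

*Proof.* For a regular family, $S=\|TW\|^2$ is a rational function of $u,\bar u$ by Lemma 3. It is nonzero because $S(0)\ge1/\kappa_0$. For large $N$, both $H=|d|^{2N}D$ and $HS$ are polynomials. Let $\alpha\ge0$ be the multiplicity of $\delta$ in $H$, which does not depend on $N$. Let $\beta\le\alpha$ be the order of the pole of $S$ along $\delta$, a possibly nonpositive integer.

Choose a regular family that minimizes $\alpha$ and, subject to this, maximizes $\beta$. Put $Z_0=\delta^\beta S$.

*Adding a probe.* Add a rescaled probe $v$ with a new variable $\eta$, and assume that the larger family is regular. We mark its quantities by primes, so $\delta'=\delta-|\eta|^2$. Write $H'=\delta'^{\alpha'}G$.

At $\eta=0$, the new cycle cannot be entered. The automaton (2) is then block triangular, and its diagonal blocks are the old automaton and a block independent of $u$. By (1), $H'(u,0)$ differs from $H(u)$ only by nonzero factors that depend on $u$ alone or on $\bar u$ alone. Thus $\delta$ has multiplicity $\alpha$ in $\delta^{\alpha'}G(u,0)$.

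Minimality of $\alpha$ now forces $\alpha'=\alpha$ and $\delta\nmid G(u,0)$. Maximality of $\beta$ gives $\beta'\le\beta$. Hence
$$S'=\frac{Z}{(\delta-|\eta|^2)^\beta},\tag{6}$$
where $Z$ is a polynomial divided by $G$, and $Z(u,0)=Z_0(u)$. The points $\zeta$ with $G(\zeta,0)\ne0$ are dense in the sphere. Fix such a point.

The coefficient of $\eta^k$ in $W'$ is $y_k=(Wv)^kW$. Therefore, the coefficient of $\eta^k\bar\eta^k$ in $S'$ is $\|Ty_k\|^2$. For $k=1$, equation (6) gives
$$\|T(WvW)\|^2=\beta Z_0\,\delta^{-\beta-1}+(\partial_\eta\partial_{\bar\eta}Z)(u,0)\,\delta^{-\beta}.$$
Since $Z$ is analytic near $(\zeta,0)$, this proves (5) after undoing the rescaling of $v$.

*Positivity of $\beta$.* Take any regular extension and suppose $\beta\le0$. By (6), $S'$ is analytic near $(\zeta,0)$. Cauchy's estimate, with $\eta$ and $\bar\eta$ as independent variables, gives $\|Ty_k\|^2\le C^{k+1}$ with a single constant $C$ for all $u$ near $\zeta$ with $\delta>0$.

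Fix such a $u$ with $\delta<\min(1,1/C)$. We have $K[y_k]=\delta^{-k-1}$, and $K_r[y_k]\le C_1^{k+1}$ for some $r>1$ and $C_1$. By (4), if $L$ is a large enough integer, the part of $y_k$ on strings longer than $Lk$ tends to zero in both kernel norms as $k\to\infty$. Applying the lower distortion bound to the remaining part gives
$$\|Ty_k\|\ge\kappa_{Lk}^{-1/2}\big(\delta^{-(k+1)/2}-o(1)\big)-o(1).$$
Hence $\liminf_k\|Ty_k\|^{2/k}\ge1/\delta>C$, a contradiction. ∎

### 4.3 Exponential distortion

**Theorem 10.** For every factorable kernel $K'$ there is $\gamma>0$ such that $\kappa_n(K,K')\ge e^{\gamma n}$ for infinitely many $n$.

*Proof.* Suppose that $K'=T\circ T^{-1}$ has distortion $e^{o(n)}$, and take the family from Proposition 9.

The language $W(u)v_{w,s}W(u)$ is computed by two copies of the automaton for $W$, joined by a path for the probe. We apply (2) with $\theta=(u,s)$. The entries of the resulting automaton are rational over a countable field $\Bbbk$ that does not depend on $w$. Whatever $w$ is, the diagonal blocks are among the following three:

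- the automaton $A(u)$ of the family;
- the matrices $E_b$;
- the matrices $C_b(s)=(I-\sum_is_iM_{a_i})^{-1}E_b$.

*Choice of the point.* These blocks give nine possible factors in (1). Each is nonzero at $\theta=0$, because the family is regular and $C(0)=E$ is a diagonal block of $A(0)$. In particular, for a new string $w$, adding $v_{w,s}$ preserves regularity for a dense set of $s$.

Divide the factor for $(A,A)$ by its largest power of $\delta$, and the factor for $(C,C)$ by its largest power of $\varepsilon$. The results do not vanish identically on the product of spheres $\{\delta=\varepsilon=0\}$. Each remaining factor, and also $d$, involves at most one of $u,\bar u$ and at most one of $s,\bar s$. A nonzero polynomial of this kind cannot vanish on a torus with positive radii, so it does not vanish identically on the product of spheres either.

The product of spheres is a connected real-analytic manifold. It therefore has a nonempty open subset on which all these functions are nonzero. In this subset choose $\theta^0=(\zeta^0,\xi)$ with nonzero coordinates and with all $|\xi_i|^2$ rational. Arcs are uncountable and $\Bbbk$ is countable, so by perturbing the phases one at a time we make the coordinates algebraically independent over $\Bbbk$. Only now do we choose $w$. It is any string not used by the family whose letter counts are proportional to the $|\xi_i|^2$.

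*The contradiction.* By (1), the determinant $D$ is a unit times a monomial in $\delta,\varepsilon$ at $\theta^0$. Lemma 3 and Proposition 6 give
$$\|T(Wv_{w,s}W)\|^2\asymp\sum_j|c_j(u,s)|^2\delta^{-i_j}\varepsilon^{-k_j}$$
near $\theta^0$. We may assume that no $c_j$ vanishes identically on $\{\delta=0\}$.

The finite limit (5) exists for a dense set of pairs $(\zeta,s)$ with $\varepsilon>0$. Hence all $i_j\le\beta+1$, and
$$\beta Z_0(\zeta)R_w(s)\asymp\sum_{i_j=\beta+1}|c_j(\zeta,s)|^2\varepsilon^{-k_j}$$
for these pairs, with uniform constants. By continuity, the relation holds for all nearby pairs with $\varepsilon>0$ at which the denominator of $Z_0$ is nonzero. Fix such a $\zeta$ with $Z_0(\zeta)\ne0$. We obtain a representation of $R_w$ near $\xi$ that Lemma 8 excludes. ∎

### 4.4 Nonnegative weights and a matching upper bound

Rational kernels are often defined over the nonnegative reals. We reach this setting by expressing $F$ as a kernel distance between two strings.

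**Theorem 11.** There is a strictly positive definite kernel $K^+$ on $\{0,1\}^*$, computed by a transducer with weights in $\mathbb N$, with the following properties.

1. For every factorable $K'$ there is $\gamma>0$ with $\kappa_n(K^+,K')\ge e^{\gamma n}$ for infinitely many $n$.
2. For every $\gamma>0$ there is a factorable $K'$ with $\kappa_n(K^+,K')\le e^{\gamma n}$ for all $n$.

*Proof.* By tracking the sign of a walk in its current node, we write $F=F_+-F_-$, where $F_+$ and $F_-$ are computed by automata with weights in $\mathbb N$. Let $h$ encode the letters of $\Sigma$ by distinct blocks of four bits. For bits $\sigma,\tau$ put
$$K^+(h(x)\sigma,h(x)\tau)=\begin{cases}F_+(x)&\text{if }\sigma=\tau,\\F_-(x)&\text{if }\sigma\ne\tau.\end{cases}$$
On all other pairs let $K^+$ be the Dirac kernel. Since $h(\Sigma^*)$ is a regular language, $K^+$ is computed by a transducer with weights in $\mathbb N$.

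Write $y_\sigma(x)=y(h(x)\sigma)$, and let $y'$ be the remaining part of $y$. Then
$$K^+[y]=\tfrac12K[y_0-y_1]+\tfrac12\sum_x(F_++F_-)(x)\,|y_0(x)+y_1(x)|^2+\|y'\|^2.\tag{7}$$
In particular, $K^+$ is strictly positive definite.

For the first claim, let $K'=T\circ T^{-1}$. Composition of transducers yields
$$\tilde T(x,z)=\big(T(h(x)0,z)-T(h(x)1,z)\big)/\sqrt2.$$
By (7), we have $\kappa_n(K,\tilde T\circ\tilde T^{-1})\le\kappa_{4n+1}(K^+,K')$. Theorem 10 applies.

For the second claim, note that a diagonal kernel computed by an automaton with nonnegative weights is factorable. The transducer writes down the walk it takes and uses the square roots of the weights.

Choose $L$ such that $f(x)\le e^{\gamma|x|}$ whenever $|x|>L$. Define $F_L$ like $F$, but with $f$ replaced by $1$ on strings longer than $L$. Then $F_L$ is computed with nonnegative weights, and $F_L(x)\le F(x)\le e^{\gamma|x|}F_L(x)$. Replace $F$ by $F_L$ in the first term of (7). The maps $y\mapsto y_0\pm y_1$ and $y\mapsto y'$ are computed by transducers, so all three terms are now factorable. Marking their outputs with distinct first letters shows that the sum is factorable, and it has the required distortion. ∎

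## 5 Conclusion and future work

We have shown that restricting positive definite rational kernels to the form $T\circ T^{-1}$ can cost an exponential factor in kernel distances and function norms. In particular, the reproducing kernel Hilbert space of $K^+$ differs, even as a set of functions, from that of every factorable kernel [1]. Comparing the nodes of a transducer on its product graph allowed us to treat arbitrary delays between input and output by finite-dimensional methods.

The rate $\gamma$ in our lower bound depends on $T$, and by Theorem 11 this is unavoidable for $K^+$. We do not know whether some other rational kernel forces a single positive rate for all $T$. Our result also concerns the worst case over all functions. It remains open whether a single language can have inverse polynomial margin under a rational kernel but under no factorable one.
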